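\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{problem}{Problem (VIP)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Mu}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\title{A Linearly Convergent Sequential Constraint Method for Strongly Monotone Variational Inequalities with Linearly Regular, Piecewise Smooth Fixed Point Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
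\maketitle

\begin{abstract}
We study a strongly monotone, Lipschitz continuous variational inequality over the common fixed points of finitely many firmly nonexpansive operators on a Hilbert space. We give a method that uses only operator values, stores a fixed number of vectors, and converges strongly on every such problem. It converges R-linearly when the operators are linearly regular near the solution and piecewise twice differentiable at it, provided that one of its probing directions lies in a certain open dense set. In a separable space, one choice of directions serves all problems. The feasible set may be curved, the operators need not be projections, and neither strict complementarity nor independence of the constraints is assumed. In infinite dimension, no deterministic method has this guarantee if the smoothness assumption is weakened to a directional derivative with quadratic remainder.

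\medskip
\noindent\textbf{Key words:} Firmly nonexpansive; Hybrid steepest descent method; Linear convergence; Piecewise smooth operator; Variational inequality.
\end{abstract}

\section{Introduction}

Convex constraints are often available only through operators that leave the feasible points fixed. Let $T_1,\dots,T_m$ be firmly nonexpansive operators on a real Hilbert space $\Hi$. The \emph{common fixed point problem} asks for a point of
\[
C:=\bigcap_{i=1}^m\fix T_i ,
\]
see \cite{BB96,BC17}. To select one such point by a second criterion, one takes a strongly monotone and Lipschitz continuous operator $F$ and seeks $x^*\in C$ with
\begin{equation}\label{vip}
\ip{F(x^*)}{x-x^*}\ge0\qquad\forall x\in C .
\end{equation}
The choice $F=\Id$ gives the common fixed point of minimal norm.

The standard tools for \eqref{vip} are Halpern's iteration \cite{H67} and Yamada's hybrid steepest descent method \cite{Y01,XK03}. Prangprakhon, Nimana and Petrot \cite{PNP20} introduced the \emph{sequential constraint method} (SCM),
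\begin{equation}\label{scm}
\varphi_0^n=x^n-\mu\beta_nF(x^n),\quad
\varphi_i^n=T_i\varphi_{i-1}^n+e_i^n,\quad
x^{n+1}=(1-\lambda_n)\varphi_0^n+\lambda_n\varphi_m^n .
\end{equation}
It converges strongly for small $\mu>0$ when $\beta_n\to0$, $\sum\beta_n=\infty$, $\lambda_n\in[\varepsilon,1-\varepsilon]$ and the terms $e_i^n$ are summable in norm. They suggested that well chosen ``added information'' $e_i^n$ might improve the convergence. There is much to improve: without added terms, SCM fails to converge linearly even when $C$ is a half-line (Remark \ref{slow}).

The general rates known to us for \eqref{vip} are sublinear. Sabach and Shtern \cite{SS17} bound the fixed point residual by $O(1/n)$. Under linear regularity, the bound $\|x^n-x^*\|=O(n^{-1/2})$ was obtained by Pang \cite{P15} for a Haugazeau-type method and by Barros, Guigues, Behling and Santos \cite{BGBS26} for Halpern's iteration. Stronger results need special structure. Constant steps are possible for affine operators \cite{SY16}, and faster rates hold under weak sharpness \cite{SY23}. Dykstra-type methods converge linearly for polyhedra \cite{DH94} and for certain curved sets \cite{WP24}, but they require metric projections and one dual vector for each constraint. The ellipsoid method \cite{L85} is confined to finite dimension. For related minimization problems with a curved valley of slow directions, the first-order methods of \cite{DJ22,DDJ24} reach accuracy $\epsilon$ in a number of steps polylogarithmic in $1/\epsilon$.

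In this paper we show that a linear rate is attainable in Hilbert space, for curved constraints, from operator values alone and with a number of stored vectors independent of $m$ and of the dimension (Theorem \ref{main}). We assume that the operators are linearly regular near $x^*$ and piecewise twice differentiable at $x^*$, and that the method has a generic probing direction at its disposal. When these assumptions fail, the same method still converges strongly. Theorem \ref{lower} shows that first-order smoothness would not suffice.

The method rests on three observations about $G:=\frac12(\Id-T_m\cdots T_1)$. First, the solution satisfies a multiplier rule with a \emph{single} multiplier $u\in\Hi$:
\begin{equation}\label{rule}
G(x^*)=0,\qquad G'(x^*;u)+\mu F(x^*)=0 .
\end{equation}
Second, although $G'(x;u)$ can be discontinuous in $x$ at the solution, we may replace $G$ in \eqref{rule} by one of its smooth pieces. That piece can be evaluated, even where it is not active, by sampling $G$ inside a narrow cone and extrapolating back. Third, the monotonicity of $G$ gives the chosen piece the second-order sign that a primal-dual iteration needs. For this reason no active set has to be identified.

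Several ingredients are borrowed. The primal-dual iteration follows Arrow, Hurwicz and Uzawa \cite{AHU58}, and the extrapolation is Richardson's. Working with one piece of a piecewise smooth map goes back to Kojima and Shindo \cite{KS86}, and Kakade and Lee \cite{KL18} select a piece by a generic direction in automatic differentiation. The lower bound uses the resisting oracle technique of Nemirovski and Yudin \cite{NY83}.

Sect.~2 contains the tools, and Sect.~3 the problem, the assumptions and examples. Sect.~4 presents the algorithm and the main theorem, with the lemmas in Subsect.~4.1 and the proof in Subsect.~4.2. The lower bound is proved in Sect.~5.

\section{Preliminaries}

An operator $T:\Hi\to\Hi$ is \emph{firmly nonexpansive} (FNE) if $\ip{Tx-Ty}{x-y}\ge\|Tx-Ty\|^2$ for all $x,y$. An operator $F$ is \emph{$\eta$-strongly monotone} if $\ip{Fx-Fy}{x-y}\ge\eta\|x-y\|^2$ for all $x,y$. We write $s_+:=\max\{s,0\}$.

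\begin{fact}[{\cite[Chapter 4]{BC17}}]\label{basic}
$T$ is FNE if and only if $\Id-T$ is FNE, and if and only if $\Id-2T$ is nonexpansive. If $T$ is FNE and $z\in\fix T$, then $\|Tx-z\|^2\le\|x-z\|^2-\|Tx-x\|^2$. If $T$ is nonexpansive, $x^n\rightharpoonup x$ and $x^n-Tx^n\to0$, then $x\in\fix T$.
\end{fact}

\begin{proposition}[\cite{Y01}]\label{yamada}
Let $F$ be $\eta$-strongly monotone and $\kappa$-Lipschitz continuous, let $\mu\in(0,2\eta/\kappa^2)$, and put $\tau:=1-\sqrt{1+\mu^2\kappa^2-2\mu\eta}\in(0,1]$. Then $\Id-t\mu F$ is $(1-\tau t)$-Lipschitz continuous for every $t\in(0,1]$.
\end{proposition}

Taking $t=1$, we see that $\mu F$ is $\tau$-strongly monotone and $2$-Lipschitz continuous.

\begin{proposition}[{\cite[Proposition 4.6]{CZ14}}]\label{cz}
Let $T_1,\dots,T_m$ be FNE with a common fixed point $z$. Put $S_0:=\Id$ and $S_i:=T_i\cdots T_1$. Then
\[
\sum_{i=1}^m\|S_ix-S_{i-1}x\|^2\le2\|x-z\|\,\|S_mx-x\|\qquad\forall x\in\Hi .
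\]
\end{proposition}

A continuous map between finite-dimensional spaces is \emph{piecewise affine} if its graph is a finite union of polyhedra. Its range is then a finite union of polyhedra, hence closed. We use Robinson's theorem in the following form.

\begin{proposition}[\cite{R81}]\label{robinson}
Let $g$ be piecewise affine and let $y$ lie in its range. On every bounded set there is a constant $c$ such that $\dist(z,g^{-1}(y))\le c\|g(z)-y\|$.
\end{proposition}

\begin{definition}\label{pw}
An operator $V:\Hi\to\Hi$ is \emph{piecewise twice differentiable} at $\bar x$ if there are finitely many polynomials $P_i(h)=A_ih+\frac12Q_i(h,h)$, with $A_i:\Hi\to\Hi$ bounded linear and $Q_i:\Hi\times\Hi\to\Hi$ bounded symmetric bilinear, such that
\[
\min_i\|V(\bar x+h)-V(\bar x)-P_i(h)\|=o(\|h\|^2)\qquad(h\to0).
\]
\end{definition}

By Taylor's theorem, every continuous selection of finitely many $C^2$ maps has this property. It is preserved by linear combinations and by compositions: combine or compose the polynomials in all possible ways and discard the terms of degree above two.

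\section{Problem Statement}

\begin{problem}
Let $T_1,\dots,T_m:\Hi\to\Hi$ be FNE with $C=\bigcap_i\fix T_i\ne\emptyset$, and let $F:\Hi\to\Hi$ be $\eta$-strongly monotone and $\kappa$-Lipschitz continuous, where $\kappa\ge\eta>0$. Find the unique $x^*\in C$ that satisfies \eqref{vip}.
\end{problem}

The linear rate requires two local assumptions. The algorithm is given none of the data in them.
\begin{itemize}
\item[(A1)] There is $\rho>0$ such that $\dist(x,C)\le\rho\max_i\|x-T_ix\|$ for all $x$ near $x^*$.
\item[(A2)] Each $T_i$ is piecewise twice differentiable at $x^*$.
\end{itemize}
Assumption (A1) is the usual linear regularity. No differentiability of $F$ is needed. Both assumptions hold in each of the following situations.

Suppose first that $\Hi=\R^d$ and that every $T_i$ is piecewise affine. This includes projections onto polyhedra, proximity operators of piecewise linear-quadratic convex functions, and Douglas--Rachford operators built from them. Then (A2) is clear, and (A1) is Proposition \ref{robinson} for $x\mapsto(x-T_ix)_{i=1}^m$.

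Next, let $\Hi$ be arbitrary and let $T_i$ be the projection onto $\{\psi_i\le0\}$, where the $\psi_i$ are convex $C^3$ functions that are all negative at some common point. Then (A1) holds by \cite[Section 5]{BB96}. If $\psi_i(x^*)<0$, then $T_i=\Id$ near $x^*$. Otherwise $\nabla\psi_i(x^*)\ne0$, and the implicit function theorem solves $y+s\nabla\psi_i(y)=x$, $\psi_i(y)=0$ near $(y,s)=(x^*,0)$ by a $C^2$ map $y(x)$. Since $T_ix\in\{x,y(x)\}$ near $x^*$, (A2) holds. The active gradients may be linearly dependent, and their Lagrange multipliers may vanish.

Finally, the two types can be mixed. Let $T_1$ be piecewise affine on $\R^d$, and let $T_2,\dots,T_m$ be projections as above, with all $\psi_i$ negative at some point of $\fix T_1$. Then (A1) follows from Proposition \ref{robinson} and \cite[Section 5]{BB96}. An example is the selection, under curved side constraints, of a fixed point of a splitting method for a linear program.

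\begin{remark}\label{slow}
Under (A1) and (A2), SCM is still sublinear. Take $\Hi=\R$, $m=1$, $T_1x=x_+$, $F(x)=x+1$, $\mu\in(0,2)$, $\beta_n\in(0,1]$ and $e_1^n=0$, so that $x^*=0$. If $|x^n|\le\mu\beta_n/4$, then $\varphi_0^n\le-\mu\beta_n/4$, and so $|x^{n+1}|\ge\varepsilon\mu\beta_n/4$. Hence $\sum\beta_n=\infty$ forces $\sum|x^n-x^*|=\infty$.
\end{remark}

\section{Algorithm and its Convergence Analysis}

Fix $\mu\in(0,2\eta/\kappa^2)$ and put
\[
f:=\mu F,\qquad b:=-f(x^*),\qquad G:=\tfrac12(\Id-T_m\cdots T_1).
\]
By Fact \ref{basic} and Proposition \ref{cz}, $G$ is FNE and $G^{-1}(0)=C$. One evaluation of $G$ is one pass through the constraints, which we call a \emph{sweep}. For $t\in(0,1]$ let
\[
U_t:=(\Id-G)(\Id-tf),\qquad R_t:=t^{-1}G+f,\qquad \Theta(y,t):=t+\|R_t(y)\| .
\]
Thus $U_t$ is one step of \eqref{scm} with $\beta_n=t$, $\lambda_n=\frac12$ and $e_i^n=0$. The operator $R_t$ is $\tau$-strongly monotone and $(3/t)$-Lipschitz continuous. We call $\Theta(y,t)$ the \emph{score} of the pair $(y,t)$.

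\begin{algo}[Sequential constraint method with one multiplier]\label{alg}\

\noindent\textbf{Initialization.} Choose $x^{\rm in}\in\Hi$ and a nonempty, at most countable set $\mathcal P\subset\Hi$ of probing directions. Arrange in a sequence all triples $(N,j,p)$ with integers $N\ge2$, $j\ge1$ and $p\in\mathcal P$. For each triple in turn, perform the following \emph{run}.

\smallskip
\noindent\textbf{Step 1.} Put $r_0:=2^{-j}$ and $t:=r_0^4$. Starting from $x^{\rm in}$, apply $U_t$ exactly $j^2/t$ times to obtain $\bar x$. Put $x^0:=\bar x-tf(\bar x)$ and record the pair $(x^0,t)$.

\smallskip
\noindent\textbf{Step 2.} Starting from $u=0$, replace $u$ by $u-R_{r_0^2}(x^0+r_0^2u)$ exactly $j^2$ times to obtain $u^0$. Put $\bar u^0:=u^0$ and $w:=u^0+p/N$.

\smallskip
\noindent\textbf{Step 3.} For $k=0,1,2,\dots$, put $r_k:=(1-N^{-2})^kr_0$, $\sigma_k:=N^3r_k$ and $t_k:=\sqrt{r_k}$, and do the following.
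\begin{itemize}
\item[(a)] Compute
\begin{align*}
E_\pm&:=2G(x^k\pm r_ku^k+\sigma_kw)-G(x^k\pm r_ku^k+2\sigma_kw),\\
v^k&:=f(x^k)+\frac{E_+-E_-}{2r_k},\\
x^{k+1}&:=x^k-\frac{E_++E_-}{2}-\frac{v^k}{N},\qquad u^{k+1}:=u^k-v^k .
\end{align*}
\item[(b)] Put $y^k:=x^k+t_k\bar u^k$ and $\bar u^{k+1}:=\bar u^k-R_{t_k}(y^k)$, and record the pair $(y^k,t_k)$. If $\|R_{t_k}(y^k)\|>Nt_k$, abandon the run.
\end{itemize}

\noindent\textbf{Output.} After $n$ sweeps in total, $z^n$ is the first entry of a recorded pair of least score, or $x^{\rm in}$ if nothing has been recorded yet.
\end{algo}

\begin{remark}
\begin{itemize}
\item[(i)] Step 3(a) is the core of the method. The step along $-f$ has the constant length $1/N$. The difference quotient in $v^k$ plays the role of the added information: it cancels the bias of a constant step. Steps 1 and 2 supply a starting point, and Step 3(b) only detects unsuitable parameters.
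\item[(ii)] One iteration of Step 3 costs five sweeps and two values of $F$. Only the best recorded pair is kept, and the elements of $\mathcal P$ are generated when needed. Hence a fixed number of vectors is stored.
\end{itemize}
\end{remark}

\begin{theorem}\label{main}
Let $\{z^n\}$ be generated by Algorithm \ref{alg} for Problem (VIP).
\begin{itemize}
\item[(i)] The sequence $\{z^n\}$ converges strongly to $x^*$.
\item[(ii)] Suppose that (A1) and (A2) hold. There is an open dense set $\Omega\subset\Hi$, depending only on the problem, with the following property. If $\mathcal P\cap\Omega\ne\emptyset$, then there are $c>0$ and $\vartheta\in(0,1)$ such that
\[
\|z^n-x^*\|\le c\,\vartheta^n\qquad\forall n\ge1 .
\]
\end{itemize}
In particular, if $\Hi$ is separable and $\mathcal P$ is dense, then one deterministic algorithm converges R-linearly on every problem that satisfies (A1) and (A2).
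\end{theorem}

\begin{remark}
The complement of $\Omega$ is a finite union of zero sets of nonzero continuous polynomials. In a separable space, a single vector drawn from a nondegenerate Gaussian distribution therefore lies in $\Omega$ almost surely. The constants $c$ and $\vartheta$ depend on the problem and on the initialization, and we give no a priori bound for them.
\end{remark}

\subsection{Preliminary Convergence Results}

The first lemma needs neither (A1) nor (A2).

\begin{lemma}\label{score}
\begin{itemize}
\item[(i)] If $\Theta(y_n,s_n)\to0$, then $y_n\to x^*$.
\item[(ii)] The pair recorded in Step 1 satisfies $\Theta(x^0,t)=O(t)$ as $j\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\ip{Gy_n}{y_n-x^*}\ge0$ and $f$ is $\tau$-strongly monotone,
\[
\tau\|y_n-x^*\|^2\le\ip{b+R_{s_n}(y_n)}{y_n-x^*}.
\]
Thus $\{y_n\}$ is bounded, and $Gy_n=s_n(R_{s_n}(y_n)-f(y_n))\to0$. By Fact \ref{basic}, all weak cluster points of $\{y_n\}$ lie in $C$. Hence \eqref{vip} gives $\limsup_n\ip{b}{y_n-x^*}\le0$, and the claim follows.

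(ii) The map $U_t$ is a $(1-\tau t)$-contraction with $\|U_tx^*-x^*\|\le t\|b\|$. Its iterates therefore stay within distance $\max\{\|x^{\rm in}-x^*\|,\|b\|/\tau\}$ of $x^*$, and $\|\bar x-U_t\bar x\|=O(e^{-\tau j^2})=O(t^2)$. Since $Gx^0=x^0-U_t\bar x$, we obtain
\[
R_t(x^0)=t^{-1}(\bar x-U_t\bar x)+f(x^0)-f(\bar x)=O(t).\qedhere
\]
\end{proof}

For the rest of this subsection we assume (A1) and (A2). Since $\Id-T_i$ is nonexpansive,
\[
\|x-T_ix\|\le\|x-S_{i-1}x\|+\|S_{i-1}x-S_ix\|\le\sum_{k=1}^m\|S_kx-S_{k-1}x\| .
\]
By Proposition \ref{cz} and the Cauchy--Schwarz inequality, the square of the last sum is at most $4m\dist(x,C)\|Gx\|$. With $\rho':=4m\rho^2$, (A1) thus yields
\begin{equation}\label{eb}
\dist(x,C)\le\rho'\|Gx\|\qquad\text{for all $x$ near $x^*$}.
\end{equation}
By (A2), $G$ is piecewise twice differentiable at $x^*$. We fix distinct polynomials $P_i(h)=A_ih+\frac12Q_i(h,h)$, $i=1,\dots,l$, such that
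\begin{equation}\label{jets}
\min_i\|G(x^*+h)-P_i(h)\|=o(\|h\|^2).
\end{equation}

\begin{lemma}\label{deriv}
The limit $Dh:=\lim_{s\downarrow0}G(x^*+sh)/s$ exists for every $h$ and belongs to $\{A_1h,\dots,A_lh\}$. The operator $D$ is FNE and positively homogeneous, and there is $M$ such that
\begin{equation}\label{first}
\|G(x^*+h)-Dh\|\le M\|h\|^2\qquad\forall h\in\Hi .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{jets} there are $M_0,s_0>0$ with $\min_i\|G(x^*+sh)/s-A_ih\|\le M_0s$ whenever $\|h\|=1$ and $0<s\le s_0$. For such $h$ and $s$, the connected set $\{G(x^*+s'h)/s':0<s'\le s\}$ is covered by $l$ balls of radius $M_0s$. Its diameter is thus at most $2lM_0s$. Hence the limit exists, it equals some $A_ih$, and \eqref{first} holds for $\|h\|\le s_0$. Homogeneity is clear, and $D$ is FNE as a pointwise limit of FNE operators. For $\|h\|>s_0$, the left side of \eqref{first} is at most $2\|h\|\le2\|h\|^2/s_0$.
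\end{proof}

The next lemma contains the multiplier rule \eqref{rule}.

\begin{lemma}\label{mult}
\begin{itemize}
\item[(i)] Every $A_i$ that agrees with $D$ on a nonempty open set has closed range.
\item[(ii)] The set $\Mu:=\{u:Du=b\}$ is nonempty, and on every bounded set there is a constant $c$ such that $\dist(u,\Mu)\le c\|Du-b\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K:=D^{-1}(0)$, a closed convex cone. Since $C$ is convex, $C-x^*\subset K$. Moreover, $\ip{b}{x-x^*}\le\|b\|\dist(x,C)$ for all $x$, by \eqref{vip}. Applying \eqref{eb} at $x^*+sh$, dividing by $s$ and letting $s\downarrow0$, we get
\begin{equation}\label{ebD}
\dist(h,K)\le\rho'\|Dh\|,\qquad \ip bh\le\rho'\|b\|\,\|Dh\|\qquad\forall h\in\Hi .
\end{equation}

We first show that $D$ is nonlinear in only finitely many directions. Consider the proper closed subspaces $\ker(A_i-A_k)$ with $A_i\ne A_k$. Those of codimension one cut $\Hi$ into finitely many open convex cones, which we call chambers. Denote the other subspaces by $V_1,V_2,\dots$. A chamber remains connected after the $V_i$ are removed. Indeed, given two remaining points $h$ and $h'$, choose $h''$ in the chamber outside the finitely many proper closed subspaces $V_i+\R h$ and $V_i+\R h'$. Then the segments $[h,h'']$ and $[h'',h']$ avoid every $V_i$.

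On this connected set, distinct maps $A_i$ take distinct values. By continuity, $D$ agrees there with a single $A_i$, and then it does so on the closed chamber. Let $Y$ be the intersection of the hyperplanes above ($Y=\Hi$ if there are none), and let $Z:=Y^\perp$, which is finite-dimensional. The closed chambers cover $\Hi$, and each of them is a convex cone containing $Y$. Therefore $D$ is linear on $Y$,
\[
D(y+z)=Dy+Dz\qquad(y\in Y,\ z\in Z),
\]
and $D|_Z$ is a piecewise affine map into a finite-dimensional subspace $Z'$.

(i) Put $Y_0:=Y\cap K$, the kernel of $D|_Y$. Since $D(Y)\cap Z'$ is finite-dimensional, there is $c'$ such that $\dist(y',Y_0)\le c'\|Dy'\|$ whenever $y'\in Y$ and $Dy'\in Z'$. Given $y\in Y$, write its nearest point in $K$ as $y'+z$ with $y'\in Y$ and $z\in Z$. By \eqref{ebD}, both $\|y-y'\|$ and $\|z\|$ are at most $\rho'\|Dy\|$. Since $Dy'=-Dz\in Z'$ and $\|Dz\|\le\|z\|$, we conclude that
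\begin{equation}\label{closed}
\dist(y,Y_0)\le(1+c')\rho'\|Dy\|\qquad\forall y\in Y .
\end{equation}
Thus $D(Y)$ is closed. A map $A_i$ as in (i) agrees with $D$ on a closed chamber, so its range $D(Y)+A_i(Z)$ is closed.

(ii) For $\epsilon>0$, the contraction $h\mapsto(h-Dh+b)/(1+\epsilon)$ has a fixed point $h$, which satisfies $Dh+\epsilon h=b$. From $\ip{Dh}{h}\ge0$ and \eqref{ebD} we get $\|Dh\|\le\|b\|$ and $\epsilon\|h\|^2\le\ip bh\le\rho'\|b\|^2$. Hence $\|Dh-b\|^2\le\epsilon\rho'\|b\|^2$, so $b$ lies in the closure of $D(\Hi)$.

Let $\Pi$ be the orthogonal projection onto $D(Y)^\perp$. The piecewise affine map $\Pi D|_Z$ has closed range, and this range equals $\Pi D(\Hi)$. So it contains $\Pi b$. Now let $u=y+z$ range over a bounded set. Proposition \ref{robinson} gives $z'\in Z$ with $\Pi Dz'=\Pi b$ and $\|z-z'\|\le c''\|Du-b\|$. Then $b-D(y+z')$ lies in $D(Y)$ and has norm at most $(1+c'')\|Du-b\|$. By \eqref{closed}, it equals $Dy''$ for some $y''\in Y$ with $\|y''\|=O(\|Du-b\|)$. The point $y+y''+z'$ belongs to $\Mu$, which proves both claims.
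\end{proof}

We now fix some notation. The operator $Wu:=u-Du+b$ is FNE and $\fix W=\Mu$. By Fact \ref{basic} and Lemma \ref{mult}(ii), on each bounded set $W$ reduces the distance to $\Mu$ by a factor less than one. The orbit $\{W^i0\}$ is bounded and $\|Wu-u\|\le\dist(u,\Mu)$. Hence $W^i0$ converges R-linearly to a point $u^*\in\Mu$, and $\|W^i0\|\le2\|u^*\|$ for all $i$.

A map $A$ as in Lemma \ref{mult}(i) is linear and FNE. For $\xi\in\ker A$ we have $\ip{Ah}{h+s\xi}\ge0$ for all $s\in\R$, so the range of $A$ is orthogonal to $\ker A$. Also $\|h-Ah\|^2\le\|h\|^2-\|Ah\|^2$, and $A$ is bounded below on $(\ker A)^\perp$. We can therefore fix $q\in(0,1)$ such that, for all these finitely many $A$,
\begin{align}
\|h-Ah\|&\le q\|h\| &&\text{if } h\perp\ker A,\label{qA}\\
\dist(Wu,\Mu)&\le q\dist(u,\Mu) &&\text{if } \|u\|\le2\|u^*\|+1.\label{qW}
\end{align}
By \eqref{first} and the Lipschitz continuity of $f$ and $R_t$, there is $c_0$ such that
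\begin{equation}\label{approx}
\|R_t(x+tu)-(Du-b)\|\le\frac{3\|x-x^*\|}{t}+c_0t
\end{equation}
whenever $x\in\Hi$, $t\in(0,1]$ and $\|u\|\le2\|u^*\|+1$.

\begin{lemma}\label{start}
\begin{itemize}
\item[(i)] There is $c$ such that $\|y-x^*\|\le c\,\Theta(y,t)$ for all $y\in\Hi$ and $t\in(0,1]$.
\item[(ii)] Steps 1 and 2 give $\|x^0-x^*\|+\|u^0-u^*\|=o(r_0)$ as $j\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{approx}, $\|R_t(x^*+tu^*)\|\le c_0t$. The strong monotonicity of $R_t$ then gives $\tau\|y-x^*-tu^*\|\le\|R_t(y)\|+c_0t$.

(ii) By (i) and Lemma \ref{score}(ii), $\|x^0-x^*\|=O(r_0^4)$. By \eqref{approx}, each update in Step 2 differs from $W$ by $O(r_0^2)$ as long as $\|u\|\le2\|u^*\|+1$. Since $W$ is nonexpansive and $j^2r_0^2\to0$, induction shows that, for large $j$, the $i$th iterate is within $O(ir_0^2)\le1$ of $W^i0$ for all $i\le j^2$. Hence $\|u^0-u^*\|=O(j^2r_0^2+q^{j^2})=o(r_0)$.
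\end{proof}

Let $\Omega$ be the set of all $p\in\Hi$ such that
\[
A_ip\ne A_kp\ \text{ whenever }A_i\ne A_k,\qquad Q_i(p,p)\ne Q_k(p,p)\ \text{ whenever }Q_i\ne Q_k .
\]
The zero set of a nonzero continuous polynomial is closed and has empty interior, so $\Omega$ is open and dense. The following lemma is the key step. It shows that a direction in $\Omega$ selects one polynomial, and that this polynomial satisfies both the multiplier rule and a second-order condition.

\begin{lemma}\label{piece}
Let $p\in\Omega$, and let $B_N$ be the open ball with centre $w^*:=u^*+p/N$ and radius $N^{-5/2}$. For every sufficiently large $N$, one polynomial $P(h)=Ah+\frac12Q(h,h)$ among $P_1,\dots,P_l$ satisfies:
\begin{itemize}
\item[(i)] $\sup_{v\in B_N}\|G(x^*+\sigma v)-P(\sigma v)\|=o(\sigma^2)$ as $\sigma\downarrow0$;
\item[(ii)] $A=D$ on $B_N$, and $Au^*=b$;
\item[(iii)] $\ip{Q(u^*,\xi)}{\xi}\ge-\frac\tau2\|\xi\|^2$ for all $\xi\in\ker A$.
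\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider the maps $v\mapsto(A_i-A_k)v$ and $v\mapsto(Q_i-Q_k)(v,v)$ that are not identically zero. Along $v=u^*+sp$, each is a nonzero polynomial in $s$ of degree at most two. Its norm at $w^*$ is therefore at least a positive constant times $N^{-2}$ for large $N$. These maps are Lipschitz continuous on bounded sets, so for large $N$ all of them are bounded away from zero on $B_N$.

Fix such an $N$. There are $\epsilon,\bar\sigma>0$ such that, for all $(\sigma,v)\in(0,\bar\sigma)\times B_N$,
\[
\|P_i(\sigma v)-P_k(\sigma v)\|\ge3\epsilon\sigma^2\quad(i\ne k),\qquad
\min_i\|G(x^*+\sigma v)-P_i(\sigma v)\|<\epsilon\sigma^2 .
\]
The sets $\{(\sigma,v):\|G(x^*+\sigma v)-P_i(\sigma v)\|<\epsilon\sigma^2\}$ are thus disjoint open subsets that cover the connected set $(0,\bar\sigma)\times B_N$. One of them is the whole set. Its polynomial $P$ attains the minimum in \eqref{jets} there, which proves (i).

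(ii) Dividing (i) by $\sigma$ gives $A=D$ on $B_N$. Hence $\|Au^*-b\|=\|Au^*-Du^*\|\le2\|p\|/N$. There are only finitely many vectors $A_iu^*-b$, so $Au^*=b$ once $N$ is large.

(iii) By scaling, we may assume that $w^*\pm\xi\in B_N$. By (i) and $A\xi=0$,
\[
G(x^*+\sigma(w^*+\xi))-G(x^*+\sigma(w^*-\xi))=2\sigma^2Q(w^*,\xi)+o(\sigma^2).
\]
Since $G$ is monotone, $\ip{Q(w^*,\xi)}{\xi}\ge0$. This gives (iii) as soon as $\|p\|\max_i\|Q_i\|\le N\tau/2$.
\end{proof}

The recursion in Step 3(a) does not depend on Step 3(b). In the next lemma we consider it for all $k\ge0$, ignoring the test.

\begin{lemma}\label{local}
Let $p\in\Omega$. For every sufficiently large $N$, and then every sufficiently large $j$, Step 3(a) satisfies $\|x^k-x^*\|\le2r_k$ for all $k\ge0$.
\end{lemma}

\begin{proof}
The constants
\[
\Lambda:=2+\|u^*\|\max_i\|Q_i\|,\qquad c_1:=\frac{\tau}{8\Lambda},\qquad c_2:=\frac{4\Lambda}{1-q}
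\]
do not depend on $N$ or $j$. Take $N$ so large that Lemma \ref{piece} applies, $N\ge2\Lambda^2/\tau$, $\sqrt N\ge2(\|u^*\|+3)$, and
\begin{equation}\label{Nlarge}
\begin{aligned}
1-\frac{\tau}{8N}+\frac2{N^2}&\le1-N^{-2},\\
qc_1+\frac{c_2+2\Lambda}{N}+\frac2{N^2}&\le(1-N^{-2})c_1,\\
\frac{1+q}2c_2+\frac1{N^2}&\le(1-N^{-2})c_2 .
\end{aligned}
\end{equation}
Let $P,A,Q$ be given by Lemma \ref{piece}. Put $L:=\ker A$, let $\Pi_L$ be the orthogonal projection onto $L$, and define
\[
\Phi(h):=Q(u^*,h)+f(x^*+h)-f(x^*).
\]
Then $\Phi$ is $\Lambda$-Lipschitz continuous, $\Phi(0)=0$, and $\ip{\Phi(\xi)}{\xi}\ge\frac\tau2\|\xi\|^2$ on $L$. Consequently,
\begin{equation}\label{slowdir}
\Big\|\xi-\frac1N\Pi_L\Phi(\xi)\Big\|\le\Big(1-\frac\tau N+\frac{\Lambda^2}{N^2}\Big)^{1/2}\|\xi\|\le\Big(1-\frac{\tau}{4N}\Big)\|\xi\|\qquad\forall\xi\in L .
\end{equation}

Write $h^k:=x^k-x^*=\xi^k+\zeta^k$ with $\xi^k\in L$ and $\zeta^k\perp L$, and put $\chi^k:=(\Id-\Pi_L)(u^k-u^*)$. We prove by induction that, for large $j$,
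\begin{equation}\label{box}
\|\xi^k\|\le r_k,\quad\|\zeta^k\|\le c_1r_k,\quad\|\chi^k\|\le c_2r_k,\quad\|u^k-u^*\|\le\sqrt{r_0}.
\end{equation}
Since $c_1\le1$, this implies the lemma. For $k=0$, \eqref{box} follows from Lemma \ref{start}(ii). Assume that it holds up to the index $k$.

The four points at which $G$ is evaluated have the form $x^*+\nu\sigma_kv$ with $\nu\in\{1,2\}$ and $v=w+(h^k\pm r_ku^k)/(\nu\sigma_k)$. For large $j$,
\[
\|v-w^*\|\le\|u^0-u^*\|+(\|u^*\|+3)N^{-3}<N^{-5/2}.
\]
So Lemma \ref{piece}(i) applies at all four points. Using the identity $2P(h+a)-P(h+2a)=P(h)-Q(a,a)$, and recalling that $N$ is fixed, we get
\[
E_\pm=P(h^k\pm r_ku^k)-\sigma_k^2Q(w,w)+o(r_k^2).
\]
Here and below the estimates hold as $j\to\infty$, uniformly in $k$, because $r_k\le r_0$. It follows that
\[
\frac{E_++E_-}2=Ah^k+O(r_k^2),\qquad\frac{E_+-E_-}{2r_k}=Au^k+Q(u^k,h^k)+o(r_k).
\]
Now $Au^k=b+A\chi^k$ and $\|Q(u^k-u^*,h^k)\|\le2\|Q\|\sqrt{r_0}\,r_k$. Hence, for all $j$ beyond a threshold independent of $k$,
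\[
\frac{E_++E_-}2=Ah^k+e,\qquad v^k=A\chi^k+\Phi(h^k)+e',\qquad\|e\|,\|e'\|\le\frac{r_k}{N^2}.
\]

The range of $A$ is orthogonal to $L$, $\|A\|\le1$, and $\|\Phi(h^k)\|\le2\Lambda r_k$. Projecting the two updates onto $L$ and $L^\perp$, and using \eqref{qA} and \eqref{slowdir}, we obtain
\begin{align*}
\|\xi^{k+1}\|&\le\Big(1-\frac{\tau}{4N}\Big)\|\xi^k\|+\frac\Lambda N\|\zeta^k\|+\frac{2r_k}{N^2},\\
\|\zeta^{k+1}\|&\le q\|\zeta^k\|+\frac{\|\chi^k\|+2\Lambda r_k}{N}+\frac{2r_k}{N^2},\\
\|\chi^{k+1}\|&\le q\|\chi^k\|+2\Lambda r_k+\frac{r_k}{N^2}.
\end{align*}
By \eqref{box} and \eqref{Nlarge}, the right sides are at most $r_{k+1}$, $c_1r_{k+1}$ and $c_2r_{k+1}$, respectively. Finally, $\|v^i\|\le(c_2+2\Lambda+1)r_i$ for $i\le k$, and $\sum_{i\ge0}r_i=N^2r_0$. Thus
\[
\|u^{k+1}-u^*\|\le\|u^0-u^*\|+(c_2+2\Lambda+1)N^2r_0\le\sqrt{r_0}
\]
for large $j$. This completes the induction.
\end{proof}

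\begin{lemma}\label{test}
Let $p\in\Omega$. For every sufficiently large $N$, and then every sufficiently large $j$, the run $(N,j,p)$ is never abandoned.
\end{lemma}

\begin{proof}
Put $c_3:=6+c_0$ and $c_4:=2c_3/(1-q)$. Take $N$ as in Lemma \ref{local}, and so large that $N\ge c_3+c_4$ and $(1+q)/2\le\sqrt{1-N^{-2}}$. Since $\sum_kt_k\le2N^2\sqrt{r_0}$, Lemma \ref{start}(ii) gives $\|u^0-u^*\|+c_3\sum_kt_k\le1$ for large $j$. We claim that
\[
\|\bar u^k-u^*\|\le\|u^0-u^*\|+c_3\sum_{i<k}t_i,\qquad\dist(\bar u^k,\Mu)\le c_4t_k .
\]
For $k=0$ this follows from Lemma \ref{start}(ii). Suppose that it holds for $k$. By \eqref{approx} and $\|x^k-x^*\|\le2t_k^2$,
\[
\|\bar u^{k+1}-W\bar u^k\|=\|R_{t_k}(y^k)-(D\bar u^k-b)\|\le c_3t_k .
\]
The first bound for $k+1$ follows because $W$ is nonexpansive and fixes $u^*$. The second follows from \eqref{qW}, since $(qc_4+c_3)t_k=\frac{1+q}2c_4t_k\le c_4t_{k+1}$. This proves the claim. As $\|D\bar u^k-b\|\le\dist(\bar u^k,\Mu)$, we conclude that $\|R_{t_k}(y^k)\|\le(c_3+c_4)t_k\le Nt_k$ for every $k$.
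\end{proof}

\subsection{Convergence Proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Theta_n$ be the least score recorded during the first $n$ sweeps. It is nonincreasing in $n$. We distinguish two cases.

\textbf{Case 1.} Every run is abandoned. Then every triple is eventually used, so Step 1 is performed with arbitrarily large $j$. By Lemma \ref{score}(ii), $\Theta_n\to0$.

\textbf{Case 2.} The algorithm reaches a run $(N,j,p)$ that is never abandoned. Suppose that its Step 3 begins after $n_0$ sweeps. All its tests are passed, so
\begin{equation}\label{geom}
\Theta_{n_0+5(k+1)}\le\Theta(y^k,t_k)\le(N+1)t_k\le(N+1)(1-N^{-2})^{k/2}\qquad\forall k\ge0 .
\end{equation}

In both cases $\Theta_n\to0$, and Lemma \ref{score}(i) gives $z^n\to x^*$. This proves (i).

Under the hypotheses of (ii), Lemma \ref{test} excludes Case 1. The final run need not be one of those described in that lemma, but \eqref{geom} holds for it regardless. Lemma \ref{start}(i) and \eqref{geom} now give the asserted bound with $\vartheta=(1-N^{-2})^{1/10}$.
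\end{proof}

\begin{remark}
As in \cite{PNP20}, the operators may be evaluated inexactly. If each $T_i$ is computed with an error $e_i$, then nonexpansiveness bounds the error of a sweep by $\sum_i\|e_i\|$. Theorem \ref{main} remains true if this sum is at most $r_0^{12}$ in Steps 1 and 2, and at most $r_k^3$ in iteration $k$ of Step 3. Indeed, $x^0$ then moves by at most $t^2/\tau$, which changes its score by $O(t)$. The other errors are absorbed by the terms $O(r_0^2)$ in Lemma \ref{start} and $o(r_k^2)$ in Lemma \ref{local}, and by increasing $c_3$ by one in Lemma \ref{test}. Computed and true scores differ by a factor of at most two.
\end{remark}

\section{A Lower Bound without Piecewise Smoothness}

It is natural to ask whether (A2) can be replaced by its first-order consequences, namely the expansion \eqref{first} and the multiplier rule with its error bound. In infinite dimension it cannot. By a \emph{deterministic method} we mean any rule that chooses the points at which $T_1$ is evaluated, and an output $z^n$ after $n$ evaluations, as functions of the values received so far. Its memory is unrestricted.

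\begin{theorem}\label{lower}
Let $\Hi$ be infinite-dimensional, $m=1$, $F=\Id$ and $\mu=1$. For every deterministic method there is an FNE operator $T_1$ such that (A1), the expansion \eqref{first} and the conclusion of Lemma \ref{mult}(ii) hold, and yet
\[
\|z^n-x^*\|\ge16^{-\lceil\sqrt{2n}\,\rceil}\qquad\forall n\ge1 .
\]
\end{theorem}

\begin{proof}
We construct an operator on $\ell^2$ that reveals at most one new coordinate per evaluation, and then embed it in $\Hi$. In this proof $c$ denotes constants that may change from line to line.

\emph{Construction.} Index the coordinates, in this order, by $0$ and by the blocks $(j,0),\dots,(j,j)$ for $j=1,2,\dots$. Let $v_j$ be the unit vector of the coordinate $(j,0)$, and put $t_j:=16^{-j}$ and $s_j:=4^{-j}$. Define $x^*$ by $x^*_0:=1$ and $x^*_{j,k}:=2^{-k}t_j$, and put $b:=-x^*$. Let $g_j$ be the part of $x^*$ in the blocks $j,j+1,\dots$, and let $g_j':=g_j-4t_jv_j$. Then $t_j^2\le\|g_j\|^2\le2t_j^2$. For $h\in\ell^2$ put
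\begin{gather*}
(Bh)_{j,k}:=h_{j,k}-\tfrac12h_{j,k-1}\quad(1\le k\le j),\qquad \Psi h:=\sum_j(h_{j,0})_+v_j,\\
\Gamma_j(h):=60\cdot2^{-j}\max_k|(Bh)_{j,k}| .
\end{gather*}
Note that $Bx^*=0$.

Consider the Hilbert space of triples $\omega=(\delta,(\alpha_j)_{j\ge1},(\alpha'_j)_{j\ge1})$ with $|\omega|^2:=\delta^2+\sum s_j\alpha_j^2+\sum t_j\alpha_j'^2<\infty$. Let $\mathcal K$ be the closed convex cone on which $\alpha_j\ge0$, $\alpha_j'\ge0$ and $\alpha_0:=\delta-\sum_{j\ge1}(\alpha_j+\alpha_j')\ge0$. Given $h$, write
\begin{gather*}
\nu:=\delta-\ip bh,\qquad a_j:=\ip{g_j}{h}+\Gamma_j(h)-s_j\alpha_j,\\
a_j':=\ip{g_j'}{h}-t_j^2+t_j(2\delta-\alpha_j'),
\end{gather*}
and let $\omega\in\mathcal K$ solve
\begin{equation}\label{aux}
\nu(\tilde\delta-\delta)-\sum_ja_j(\tilde\alpha_j-\alpha_j)-\sum_ja_j'(\tilde\alpha_j'-\alpha_j')\ge0\qquad\forall\tilde\omega\in\mathcal K .
\end{equation}
This is an affine variational inequality with bounded data, because $\sum\Gamma_j(h)^2/s_j\le3600\|Bh\|^2$. It is coercive, because $\sum t_j=1/15$ gives $2|\delta\sum t_j\alpha_j'|\le\frac12(\delta^2+\sum t_j\alpha_j'^2)$. So it has a unique solution by Stampacchia's theorem \cite[Theorem II.2.1]{KS80}. As $\mathcal K$ is a cone, \eqref{aux} is equivalent to
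\begin{equation}\label{comp}
\nu\ge\max\{0,a_j,a_j'\},\qquad\nu\alpha_0=(\nu-a_j)\alpha_j=(\nu-a_j')\alpha_j'=0\qquad\forall j\ge1 .
\end{equation}
Define
\[
G_0(x^*+h):=3600B^*Bh+\Psi h+\delta b+\sum_{j\ge1}(\alpha_jg_j+\alpha_j'g_j').
\]

\emph{Firm nonexpansiveness.} Let $\Delta$ denote the difference of the values at two points $h$, and put $\mathcal E:=3600\|B\Delta h\|^2+\|\Delta\Psi h\|^2+|\Delta\omega|^2$. Add the two inequalities \eqref{aux}, each tested at the other solution. Using the coercivity estimate, the firm nonexpansiveness of $\Psi$, and $\sum|\Delta\Gamma_j\Delta\alpha_j|\le1800\|B\Delta h\|^2+\frac12\sum s_j(\Delta\alpha_j)^2$, we get
\begin{equation}\label{coco}
\ip{\Delta G_0}{\Delta h}\ge\tfrac12\mathcal E .
\end{equation}
The Cauchy--Schwarz inequality gives $\|\Delta G_0\|^2\le c\,\mathcal E$. Hence $T_0:=\Id-\theta G_0$ is FNE for some $\theta>0$, and $\mathcal E\le c\|\Delta h\|^2$. Since $\omega=0$ at $h=0$, we also have $\delta\le c\|h\|$.

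\emph{Linear regularity.} Let $K:=\{h:Bh=0,\ \Psi h=0\}$. Replacing $h_{j,k}$ by $2^{-k}\min\{h_{j,0},0\}$ shows that $\dist(h,K)\le2\|Bh\|+2\|\Psi h\|$. Put
\[
\phi(h):=\ip bh+\sup_j\big(\ip{g_j'}{h}-t_j^2\big)_+,\qquad C_0:=x^*+\{h\in K:\phi(h)\le0\}.
\]
On $K$ we have $\ip{g_j}{h}+\Gamma_j(h)\le0$. Thus $\omega=0$ satisfies \eqref{comp} on the closed convex set $C_0$, and $G_0=0$ there.

For an arbitrary $x=x^*+h$, \eqref{comp} and $\alpha_j'\le\delta$ give $\phi(h)\le\delta$. The function $\phi$ is Lipschitz continuous and decreases at unit rate in the coordinate $h_0$, which is free in $K$. Hence $\dist(x,C_0)\le c(\|Bh\|+\|\Psi h\|+\delta)$. Applying \eqref{coco} to $x$ and its projection onto $C_0$ yields
\[
\dist(x,C_0)^2\le c\,\mathcal E\le c\|G_0x\|\dist(x,C_0).
\]
So $\fix T_0=C_0$ and (A1) holds. Since $x^*\in C_0$ and $\ip{b}{x-x^*}\le0$ on $C_0$, the point $x^*$ solves \eqref{vip}.

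\emph{The expansion.} Define $D_0h$ in the same way as $G_0(x^*+h)$, but with the variables $\alpha_j'$ and the numbers $a_j'$ omitted, and mark the corresponding quantities with bars. The operator $D_0$ is positively homogeneous and satisfies \eqref{coco}. If all $\alpha_j'$ vanish, then $G_0(x^*+h)=D_0h$.

Otherwise, every $j$ with $\alpha_j'>0$ satisfies $0\le\nu=a_j'\le t_j(c\|h\|-t_j)$. Thus $t_j\le c\|h\|$ for these $j$, and so $\nu\le c\|h\|^2$ and $\sum\alpha_j'\|g_j'\|\le c\|h\|^2$. By \eqref{comp},
\[
\alpha_j=\big(\ip{g_j}{h}+\Gamma_j(h)-\nu\big)_+/s_j ,
\]
and the same formula holds with bars. If $\bar\nu>\nu$, then $\bar\alpha_0=0$, and so $\bar\delta=\sum_{j\ge1}\bar\alpha_j\le\sum_{j\ge1}\alpha_j\le\delta$. This contradicts $\bar\delta-\delta=\bar\nu-\nu$. Therefore $0\le\bar\nu\le\nu$, which gives $|\delta-\bar\delta|\le\nu$ and $|\alpha_j-\bar\alpha_j|\le\nu/s_j$. Since $\sum t_j/s_j<\infty$, we obtain $\|G_0(x^*+h)-D_0h\|\le c\|h\|^2$. This is \eqref{first} with $G=\frac\theta2G_0$ and $D=\frac\theta2D_0$.

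\emph{Multipliers.} On the nonempty set $\Mu_0:=\{h\in K:\ip bh=1\}$ we have $\bar\delta=1$, $\bar\alpha_j=0$ for $j\ge1$, and $D_0h=b$. Let $h$ range over a bounded set, on which $c$ may now depend. If $\bar\delta>0$, then \eqref{comp} shows that $\bar\nu=0$ or $\bar\nu=\bar a_j$ for some $j$. In both cases $0\le\bar\nu\le c\dist(h,K)$, and so
\[
|\ip bh-1|\le c\big(|\bar\delta-1|+\dist(h,K)\big).
\]
If $\bar\delta=0$, the same bound holds because $h$ is bounded. Projecting onto $K$ and adjusting $h_0$, we get $\dist(h,\Mu_0)\le c(\|Bh\|+\|\Psi h\|+|\bar\delta-1|)$. As before, \eqref{coco} gives $\dist(h,\Mu_0)\le c\|D_0h-b\|$. By homogeneity, the conclusion of Lemma \ref{mult}(ii) holds.

\emph{One coordinate per evaluation.} Let $V_n$, $n\ge1$, be the span of the first $n$ coordinates. We show that $G_0(V_n)\subset V_{n+1}$. Let $x=x^*+h\in V_n$. Clearly $B^*Bh=B^*Bx$ and $\Psi h$ lie in $V_{n+1}$.

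Let $j$ be the block that contains the $(n+1)$st coordinate, let $\xi$ be the norm of this block of $x$, and put $\lambda:=t_j+\delta$. Since $x_{j,j}=0$, backward substitution gives $\xi\le3\cdot2^j\max_k|(Bx)_{j,k}|$, that is, $\Gamma_j(h)\ge20s_j\xi$. The later blocks of $x$ vanish. Hence $\ip{g_j}{h}\ge-2t_j\xi-2t_j^2$, and for $i>j$ we have
\[
a_i\le0,\qquad a_i'\le2t_i(t_i+\delta)\le t_j\lambda/8 .
\]
If $\xi\le\lambda/8$, then $a_j'\ge t_j(\lambda-6\xi)\ge t_j\lambda/4$. If $\xi>\lambda/8$, then
\[
a_j\ge-2t_j\xi-2t_j^2+s_j(20\xi-\delta)\ge t_j(18\xi-2\lambda)\ge t_j\lambda/4 .
\]
In both cases $\nu\ge t_j\lambda/4$. So \eqref{comp} forces $\alpha_0=0$, and $\alpha_i=\alpha_i'=0$ for $i>j$. The remaining part of $G_0x$ therefore equals $\sum_{i=1}^j\big(\alpha_i(b+g_i)+\alpha_i'(b+g_i')\big)$. This vector vanishes after the coordinate $(j,0)$, so it lies in $V_{n+1}$.

\emph{Embedding.} We choose an orthonormal sequence $\{\epsilon_i\}$ in $\Hi$ while the method runs. Let $J:\ell^2\to\Hi$ send the $i$th coordinate vector to $\epsilon_i$, and put $T_1:=\Id-\theta JG_0J^*$. This operator is a copy of $T_0$ on $J(\ell^2)$ and the identity on its orthogonal complement. It thus has all the properties proved above, with solution $Jx^*$.

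Take any unit vector $\epsilon_1$. When the method makes its $n$th query $y^n$, choose $\epsilon_{n+1}$ orthogonal to $\epsilon_1,\dots,\epsilon_n$, to $y^1,\dots,y^n$ and to $z^1,\dots,z^{n-1}$. Then $J^*y^n\in V_n$, so $T_1y^n$ is determined by $\epsilon_1,\dots,\epsilon_{n+1}$, and the construction is consistent. Moreover, $J^*z^n\in V_{n+1}$. For $j=\lceil\sqrt{2n}\,\rceil$, the coordinate $(j,0)$ has position $j(j+1)/2+1>n+1$. Hence $\|z^n-Jx^*\|\ge t_j$.
\end{proof}

\section{Conclusion}

Selecting a common fixed point by a strongly monotone criterion does not force a sublinear rate. For linearly regular, piecewise twice differentiable FNE operators, a generic probing direction and a single multiplier give R-linear convergence in Hilbert space from operator values alone. In infinite dimension, first-order smoothness is not enough for any deterministic method. The initialization and the restart rule of Algorithm \ref{alg} were chosen to keep the proof short. Making them efficient, and bounding the number of sweeps before the final run, remain open.

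\end{document}
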